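# LINEAR OPTIMIZATION BY PROJECTIONS OF REMOTE POINTS: TIGHT ORACLE COMPLEXITY UNDER LIMITED ACCURACY AND REMOTENESS

Claude

*Autonomous unpublished manuscript*

UDC 519.8

**Abstract.** *A linear function with unit gradient is minimized over an unknown closed convex subset of the unit ball. The set is given by an oracle that projects any point $y$ of norm at most $R\ge3$ with error at most $\delta\max\{1,\|y\|\}$. For $400\delta\le\varepsilon\le1/2$, the number of calls that deterministic methods need for accuracy $\varepsilon$, in the worst case over all dimensions, is proved to be of order $Q=1+(R\varepsilon)^{-1/2}+\log\frac{\log(1/\delta)}{\log(\varepsilon/\delta)}$. In each fixed dimension $n\ge2$ it is of order $\log(1+Q)$, provided that $\varepsilon/\delta$ exceeds a constant depending on $n$. For unlimited remoteness and a fixed number $k$ of calls, the best dimension-independent error is of order $\delta^{1-2^{-k}}$. This last lower bound also holds for randomized methods and for an oracle that only rounds the exact projection.*

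**Keywords:** *linear optimization, projection oracle, inexact proximal method, oracle complexity.*

## INTRODUCTION

Let $B$ be the closed unit ball of the Euclidean space $\Re^n$, let $X\subset B$ be a nonempty closed convex set, and let $c$ be a unit vector. We consider the problem $\min_{x\in X}c\cdot x$, denote one of its solutions by $x^*$, and measure the error of a point $z$ by

$$\operatorname{err}(z)=\max\{\operatorname{dist}(z,X),\ c\cdot z-c\cdot x^*\}.$$

Vorontsova and Nurminski [1] reduce transportation problems with a unique solution to one projection $P_X(-\lambda c)$ with a sufficiently large $\lambda$. Their numerical results become worse when the scaling factor reaches $10^8$, which they attribute to the number of available digits. This raises the question studied here: how many projections does linear optimization require when remote points are projected inaccurately and very remote points cannot be projected at all?

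Exactness of quadratic regularization in linear programming goes back to Mangasarian and Meyer [2]. The single-projection procedure was developed in [3, 4], and its exactness threshold was studied in [5]. Woodstock [6] showed that one exact projection gives any prescribed accuracy on any convex compact set. Hu [7] extended this to feasible approximate projections with a fixed additive error in the squared distance. These results do not treat an error that grows with the remoteness of the projected point.

We assume that $c$ is known and that $X$ is accessible only through an oracle. For $\|y\|\le R$, it returns some point $\tilde P(y)$ such that

$$\|\tilde P(y)-P_X(y)\|\le\delta\rho(y),\qquad \rho(y)=\max\{1,\|y\|\}.\tag{1}$$

Here $0<\delta<1$ and $3\le R\le\infty$ are known. Condition (1) models a projection computed as the sum of $y$ and a correction of comparable length, with relative accuracy $\delta$. One call gives an error bound of order $1/\lambda+\delta\lambda$. Its minimum is of order $\sqrt\delta$, and for double precision it is attained near $\lambda=10^8$.

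Let $N_n=N_n(\varepsilon,\delta,R)$ be the least number of calls with which a deterministic method guarantees $\operatorname{err}\le\varepsilon$ for all $X$, $c$, and answers satisfying (1). Other computations are not counted. All logarithms are binary, and we put

$$T=\frac{\log(1/\delta)}{\log(\varepsilon/\delta)},\qquad Q=1+\frac1{\sqrt{R\varepsilon}}+\log T .$$

The main results of the article are

$$\sup_n N_n=\Theta(Q)\quad\text{for }400\delta\le\varepsilon\le1/2,\tag{2}$$

$$N_n=\Theta_n(\log(1+Q))\quad\text{for }n\ge2,\ \ C_n\delta\le\varepsilon\le1/2.\tag{3}$$

The constants in (2) are absolute. The constants in (3), including $C_n\ge400$, depend only on $n$.

For $R=\infty$ we prove more. In any dimension, $k$ calls give error at most $9\delta^{1-2^{-k}}$, and this exponent cannot be improved when $n\ge2k+2$. Thus, each additional projection halves the number of lost digits. An error equal to a sufficiently large constant multiple of $\delta$ takes $(1+o(1))\log\log(1/\delta)$ calls uniformly in the dimension, and $\Theta_n(\log\log\log(1/\delta))$ calls in a fixed dimension $n\ge2$.

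Several ingredients are known. Proximal steps of decreasing length are used in recursive regularization [8] and in iterative localization [9], and the summation in Theorem 1 is of the type used in [9]. The first stage of Theorem 2 is an accelerated proximal method [10], with gradient errors controlled as in [11]. We also use accuracy certificates in the sense of [12]. Functions built on nested intervals originate in [13], and Theorem 5 adapts the resisting oracle of [13, 14]. Lower bounds for exact proximal steps of prescribed lengths are given in [15]. The principal new arguments are the lower bounds in terms of $\delta$ (Theorems 4 and 6) and the algorithm that skips scales in a fixed dimension (Theorem 3).

## PROJECTION ALGORITHM WITH DECREASING REMOTENESS

Put $F(x)=c\cdot(x-x^*)$ on $X$ and $F=+\infty$ outside $X$, so that $F\ge0$. Let $S_\gamma=\{x\mid F(x)\le\gamma\}$, and let $B(z,d)$ be the closed ball with center $z$ and radius $d$. Then

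$$\operatorname{err}(z)\le\gamma+\operatorname{dist}(z,S_\gamma),\qquad F(P_X(z))\le2\operatorname{err}(z).\tag{4}$$

For $\lambda>0$, the point $p=\pi_\lambda(y)=P_X(y-\lambda c)$ minimizes $F(x)+\|x-y\|^2/(2\lambda)$. Hence $(y-p)/\lambda\in\partial F(p)$, and strong convexity gives

$$F(p)+\frac{\|p-y\|^2+\|p-x\|^2}{2\lambda}\le F(x)+\frac{\|x-y\|^2}{2\lambda},\qquad x\in X.\tag{5}$$

Write $\tilde\pi_\lambda(y)=\tilde P(y-\lambda c)$. If $\|y\|\le2$, this call is made at a point of norm at most $2+\lambda$, and

$$\|\tilde\pi_\lambda(y)-\pi_\lambda(y)\|\le3\delta\max\{1,\lambda\}.\tag{6}$$

A remote projection locates a nearly optimal point only roughly. The next projection has to repair only this error of position, so it can be made from a much smaller distance. This leads to the following algorithm.

**Step 0.** Take a point $z_0$, a radius $0<d_0\le1$, and a number of calls $k\ge1$. Put $\kappa=\delta^{2^{-k}}$ and $j=1$.

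**Step 1.** Put $d_j=d_02^{-j}\kappa^{2^j-1}$ and $\lambda_j=\max\{1,d_j/(3\delta)\}$.

**Step 2.** Compute $z_j=\tilde\pi_{\lambda_j}(z_{j-1})$.

**Step 3.** If $j=k$ or $d_j\le3\delta$, output $z_j$. Otherwise, increase $j$ by one and return to Step 1.

## CONVERGENCE OF THE METHOD

**THEOREM 1.** Let $\operatorname{dist}(z_0,S_\gamma)\le d_0\le1$ and $R\ge2+\max\{1,d_0/(6\delta)\}$. Then all calls of the algorithm are admissible, and its output has error at most $\gamma+9\delta^{1-2^{-k}}$. In particular, if $R=\infty$, the choice $z_0=0$, $d_0=1$ gives error at most $9\delta^{1-2^{-k}}$.

**Proof.** Put $\gamma_0=\gamma$ and suppose that $\operatorname{dist}(z_{j-1},S_{\gamma_{j-1}})\le d_{j-1}$. Then $\|z_{j-1}\|\le2$, and the next call is admissible because $d_j\le d_0/2$. By (5) and (6),

$$\operatorname{dist}(z_j,S_{\gamma_j})\le\max\{3\delta,d_j\},$$

where

$$\gamma_j-\gamma_{j-1}=\frac{d_{j-1}^2}{2\lambda_j}\le\frac{3\delta d_{j-1}^2}{2d_j}=\frac{6\delta d_0}{\kappa}\,2^{-j}.$$

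The induction therefore continues until the algorithm stops, and $\gamma_j\le\gamma+6\delta/\kappa$ throughout. Since $d_k\le\delta/\kappa$, the final distance is at most $3\delta/\kappa$. Now apply (4). ■

For example, if $R=\infty$ and (1) holds with $\delta=2^{-53}$, six calls give error at most $18\delta$. Neither uniqueness of the solution nor a condition number is involved.

When $R$ is limited, a suitable starting point is found by minimizing the Moreau envelope

$$F_\lambda(y)=\min_x\{F(x)+\|x-y\|^2/(2\lambda)\}.$$

This function is convex and nonnegative, $F_\lambda(x^*)=0$, and its gradient $(y-\pi_\lambda(y))/\lambda$ is $1/\lambda$-Lipschitz. For $y\in B$ and $1\le\lambda\le R-2$, put $\tilde g(y)=(y-\tilde\pi_\lambda(y))/\lambda$. By (6),

$$\|\tilde g(y)-\nabla F_\lambda(y)\|\le3\delta,\qquad \operatorname{dist}(\tilde\pi_\lambda(y),S_{F_\lambda(y)})\le3\delta\lambda.\tag{7}$$

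**THEOREM 2.** If $400\delta\le\varepsilon\le1/2$, then $N_n=O(Q)$ uniformly in $n$. If also $R=\infty$, then $N_n\le\lceil\log T\rceil+1$.

**Proof.** For $k=\lceil\log T\rceil+1$ we have $\delta^{-2^{-k}}\le\sqrt{\varepsilon/\delta}$, whence

$$9\delta^{1-2^{-k}}\le9\sqrt{\delta\varepsilon}\le0.45\,\varepsilon .$$

This and Theorem 1 prove the second assertion.

In general, take $\lambda=\min\{R-2,1/\varepsilon\}$, $x_0=v_0=0$, $\omega_i=2/(i+2)$, and iterate

$$y_i=(1-\omega_i)x_i+\omega_iv_i,\qquad v_{i+1}=P_B\Big(v_i-\frac{\lambda(i+1)}2\,\tilde g(y_i)\Big),\qquad x_{i+1}=(1-\omega_i)x_i+\omega_iv_{i+1}.$$

Convexity and the Lipschitz property of the gradient yield

$$F_\lambda(x_{i+1})\le(1-\omega_i)F_\lambda(x_i)+\omega_i\nabla F_\lambda(y_i)\cdot(v_{i+1}-x^*)+\frac{\omega_i^2}{2\lambda}\|v_{i+1}-v_i\|^2 .$$

Put $r_i=\|v_i-x^*\|^2$. The optimality condition for $v_{i+1}$ and (7) give

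$$\nabla F_\lambda(y_i)\cdot(v_{i+1}-x^*)\le6\delta+\frac{r_i-r_{i+1}-\|v_{i+1}-v_i\|^2}{\lambda(i+1)} .$$

Since $\omega_i/2\le1/(i+1)$, the numbers $\Delta_i=F_\lambda(x_i)-6\delta$ satisfy

$$(i+1)(i+2)\Delta_{i+1}\le i(i+1)\Delta_i+2(r_i-r_{i+1})/\lambda .$$

Summation gives $F_\lambda(x_N)\le6\delta+2/(\lambda N^2)$. Take $N=\lceil\sqrt{8/(\lambda\varepsilon)}\rceil=O(1+(R\varepsilon)^{-1/2})$.

By (7), Theorem 1 applies with $z_0=\tilde\pi_\lambda(x_N)$, $d_0=3\delta\lambda\le1$, and $\gamma=6\delta+\varepsilon/4$. After at most $k$ further calls, the error is at most $6\delta+0.7\varepsilon\le\varepsilon$. ■

## A FASTER ALGORITHM IN A SPACE OF FIXED DIMENSION

The preceding algorithm passes through the scales $d,d^2,d^4,\ldots$ one at a time. We now show that scales can be skipped unless the nearly optimal set extends in a new direction, which can happen at most $n$ times. Put

$$\nu=\sqrt n,\qquad L=27\nu,\qquad J=(1+64\nu)^n,\qquad H=31000\,\nu^3 .$$

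We say that a triple $(z,d,\gamma)$ *has rank $r$* if there are a point $x^\circ\in B(z,d)$ and an $r$-dimensional affine subspace $A\ni x^\circ$ such that

$$F\le\gamma\quad\text{on }A\cap B(x^\circ,Ld).\tag{8}$$

The algorithm knows neither $x^\circ$ nor $A$. Rank $0$ means that $\operatorname{dist}(z,S_\gamma)\le d$, and rank $n$ implies $z\in S_\gamma$.

In Lemmas 1 and 2 we assume that $R\ge2+\max\{1,d^2/\gamma\}$ and that $d$ and $\delta/\gamma$ are smaller than a suitable positive constant depending only on $n$. Every argument of $\tilde\pi_\lambda$ below lies within $O(\nu d)$ of $x^\circ\in B$, and every step satisfies $\lambda\le\max\{1,d^2/\gamma\}$. Thus, all calls are admissible and (6) applies.

The *test at scale* $\alpha$, where $\sqrt\gamma\le\alpha<d$, is defined as follows. Put $\lambda=d\alpha/\gamma\ge1$. Let $Y$ consist of the $2n$ points $z\pm3\nu d\,e_i$, where $e_i$ are the coordinate vectors. For $y\in Y$, compute

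$$q_y=\tilde\pi_\lambda(y),\qquad \tilde\ell_y(x)=(y-q_y)\cdot(q_y-x)/\lambda .$$

The test *succeeds* if there are weights $\mu_y\ge0$ with sum $1$ such that $\sum\mu_y\tilde\ell_y\le12\nu\gamma$ on $B(z,d)$. It then returns $\bar q=\sum\mu_yq_y$. By convention, the test at scale $d$ succeeds and returns $z$.

**LEMMA 1.** Let $(z,d,\gamma)$ have rank $r$.

(a) If the test at scale $\alpha$ succeeds, there is a point $\bar p\in S_{14\nu\gamma}$ with $\|\bar p-\bar q\|\le\alpha$ and $\|\bar p-x^\circ\|\le5\nu d$.

(b) If it fails, there are a point $b'\in A\cap B(x^\circ,5\nu d)$ and a unit vector $e'$ orthogonal to $A$ such that $F(b'+\alpha e')\le6\nu\gamma$.

**Proof.** For $\alpha=d$, take $\bar p=x^\circ$. Otherwise, put

$$p_y=\pi_\lambda(y),\qquad g_y=(y-p_y)/\lambda\in\partial F(p_y),\qquad \ell_y(x)=g_y\cdot(p_y-x).$$

Since $\|y-x^\circ\|\le4\nu d$ and $\lambda\gamma\le d^2$, inequality (5) gives

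$$\|p_y-y\|\le5\nu d,\qquad\|p_y-x^\circ\|\le5\nu d,\qquad\|g_y\|\le5\nu\gamma/\alpha .\tag{9}$$

By (6), $\|q_y-p_y\|\le3\delta\lambda\le\alpha$. Hence, for $x\in B(z,d)$,

$$|\tilde\ell_y(x)-\ell_y(x)|\le3\delta\,(\|q_y-x\|+\|y-p_y\|)\le39\nu\delta d\le\gamma.\tag{10}$$

(a) Take $\bar p=\sum\mu_yp_y$. Both distance bounds follow by averaging. Moreover,

$$F(\bar p)\le\sum\mu_yF(p_y)\le F(x^\circ)+\sum\mu_y\ell_y(x^\circ)\le14\nu\gamma .$$

(b) Write $b_y=P_A(p_y)$. We first show that the test succeeds if $\|p_y-b_y\|\le\alpha$ for all $y\in Y$.

Fix $x\in B(z,d)$ and put $b=P_A(x)$. If $x\ne b$, let $e$ be the unit vector in the direction of $x-b$, and choose $y\in Y$ with $e\cdot(y-z)\ge3d$. As $e$ is orthogonal to $A$,

$$e\cdot(y-p_y)=e\cdot(y-z)+e\cdot(z-x^\circ)-e\cdot(p_y-b_y)\ge3d-d-\alpha>0 .$$

Thus $g_y\cdot(x-b)\ge0$. If $x=b$, this inequality holds for every $y$.

The point $b''=2b_y-b$ belongs to $A\cap B(x^\circ,12\nu d)$. By (8), $g_y\cdot(b''-p_y)\le F(b'')-F(p_y)\le\gamma$. Therefore,

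$$\ell_y(x)\le g_y\cdot(p_y-b)=g_y\cdot(b''-p_y)+2g_y\cdot(p_y-b_y)\le11\nu\gamma .$$

By (10), $\min_y\tilde\ell_y(x)\le12\nu\gamma$ for every $x\in B(z,d)$. The functions $\tilde\ell_y$ are affine, so the minimax theorem provides the weights required by the test.

Consequently, a failure implies $h=\|p_y-b_y\|>\alpha$ for some $y$. Put $b'=b_y$ and $e'=(p_y-b')/h$. We have $F(p_y)-F(b')\le h\|g_y\|$, and convexity together with (8) and (9) gives

$$F(b'+\alpha e')\le F(b')+\alpha\|g_y\|\le6\nu\gamma.\qquad■$$

One *round* of the algorithm transforms a triple $(z,d,\gamma)$ as follows.

**Step 1.** If $d\le\sqrt\gamma$, output $\tilde\pi_1(z)$ and stop. Otherwise, put $\alpha_i=\max\{d^{2^i},\sqrt\gamma\}$ for $i\ge0$, and let $I$ be the first index with $\alpha_I=\sqrt\gamma$.

**Step 2.** Perform the test at scale $\alpha_I$. If it succeeds, output $\tilde\pi_1(\bar q)$ and stop.

**Step 3.** Bisect the index range $[0,I]$, keeping a successful test at the left end and a failed test at the right end. This gives consecutive scales $\alpha=\alpha_i$ and $\beta=\alpha_{i+1}\ge\alpha^2$ at which the test succeeds and fails, respectively. Let $\bar q$ be the point returned at scale $\alpha$.

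**Step 4.** Compute $z'=\tilde\pi_\lambda(\bar q)$ with $\lambda=\alpha^2/\gamma$.

**Step 5.** Put $\tau=\beta/(16\nu)$ and $\lambda=\tau^2/(15\nu\gamma)$. Choose a $\tau$-net $Y'\subset B(z',2\beta)$ of this ball with at most $J$ points. Let $z^+$ be the mean of the points $\tilde\pi_\lambda(y)$, $y\in Y'$. Return the triple $(z^+,d^+,H\gamma)$, where $d^+=\beta/(4\nu JL)$.

The net exists by the usual volume comparison. The bisection does not require the outcomes of the tests to be monotone.

**LEMMA 2.** A round applied to a triple of rank $r<n$ either stops with error at most $H\gamma$ or returns a triple of rank $r+1$.

**Proof.** If the round stops, $\tilde\pi_1$ is applied within distance $\sqrt\gamma$ of $S_{14\nu\gamma}$. By (4)–(6), the error is at most $15\nu\gamma+3\delta\le H\gamma$.

Otherwise, let $p'$ be the exact projection at Step 4. Apply (5) with the point $\bar p$ from Lemma 1(a). We obtain $F(p')\le15\nu\gamma$ and $\|p'-\bar p\|^2\le(1+28\nu)\alpha^2$. Hence

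$$\|p'-x^\circ\|\le11\nu d,\qquad\|z'-p'\|\le3\delta\alpha^2/\gamma\le\beta .$$

We claim that $S_{15\nu\gamma}\cap B(p',\beta)$ contains points $x_0,\ldots,x_{r+1}$ whose differences $x_i-x_0$, $i\ge1$, are pairwise orthogonal and have length $\beta/2$. Let $b=P_A(p')$ and $h=\|p'-b\|$. Both $h$ and $\|b-x^\circ\|$ are at most $11\nu d$. Let $v_1,\ldots,v_r$ be an orthonormal basis of the direction space of $A$. There are two cases.

1. Let $h\ge\beta/2$. Put $x_0=p'+\frac{\beta}{2h}(b-p')$, $x_i=x_0+\beta v_i/2$ for $1\le i\le r$, and $x_{r+1}=p'$. The point $x_0$ lies between $p'$ and $b$, and $x_i$ lies between $p'$ and $b+hv_i$. Both $b$ and $b+hv_i$ belong to the set in (8).

2. Let $h<\beta/2$. Take $b'$ and $e'$ from Lemma 1(b) at scale $\beta$. Put $x_0=b$, $x_i=b+\beta v_i/2$ for $1\le i\le r$, and $x_{r+1}=b+\beta e'/2$. The last point is the midpoint of $b'+\beta e'$ and $2b-b'\in A\cap B(x^\circ,27\nu d)$. The other points belong to the set in (8).

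In both cases, the claim follows from the convexity of $F$.

Now take $\lambda$ from Step 5. All the points $x_i$ lie in $B(z',2\beta)$. By (5) with $x=x_0$,

$$F(\pi_\lambda(y))\le15\nu\gamma+\frac{16\beta^2}{2\lambda}=15\nu\gamma(1+2048n)\le H\gamma,\qquad y\in Y'.\tag{11}$$

Choose $y_i\in Y'$ within distance $\tau$ of $x_i$, and put $p_i=\pi_\lambda(y_i)$. Inequality (5) with $x=x_i$ gives $\|p_i-x_i\|\le\sqrt3\,\tau$. The vectors $u_i=p_i-p_0$ therefore satisfy

$$\Big\|\sum_{i=1}^{r+1}t_iu_i\Big\|\ge\Big(\frac\beta{2\nu}-4\tau\Big)\sum|t_i|=\frac\beta{4\nu}\sum|t_i|\tag{12}$$

for all real $t_i$. In particular, they are linearly independent.

Let $x^+$ be the mean of the points $\pi_\lambda(y)$, $y\in Y'$. Each weight in this mean is at least $1/J$. Hence $x^++\sum t_iu_i$ is a convex combination of the same points whenever $\sum|t_i|\le1/J$. By (11) and (12), $F\le H\gamma$ on the intersection of $x^++\operatorname{span}\{u_i\}$ with the ball of radius $\beta/(4\nu J)=Ld^+$ about $x^+$. Finally, $\beta^2\ge\gamma$, and (6) gives $\|z^+-x^+\|\le3\delta\beta^2/\gamma\le d^+$. ■

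**THEOREM 3.** For each $n$ there is $C_n\ge400$ such that $N_n=O_n(\log(1+Q))$ whenever $C_n\delta\le\varepsilon\le1/2$.

**Proof.** Put $\gamma_0=\varepsilon H^{-n}$ and $\lambda=\min\{R-2,1/\varepsilon\}$. We first find $\bar y\in B$ with $F_\lambda(\bar y)\le\gamma_0$.

Starting from $K_0=B$, let $y_i$ be the center of gravity of $K_{i-1}$, and put

$$K_i=\{x\in K_{i-1}\mid\tilde g(y_i)\cdot(y_i-x)\ge0\}.$$

If $\tilde g(y_i)=0$, then $F_\lambda(y_i)\le6\delta$ by (7), and we take $\bar y=y_i$. Otherwise, by Grünbaum's theorem [16], each cut retains at most the fraction $1-1/e$ of the volume. After $N$ cuts, let

$$\Delta=\max_{x\in B}\min_{i\le N}\tilde g(y_i)\cdot(y_i-x),$$

and let $\bar x$ attain this maximum. Note that $\|\tilde g(y_i)\|\le2/\lambda+3\delta\le5/\lambda$. If $\Delta>0$, then $t=\lambda\Delta/10\le1$ and $(1-t)\bar x+tB\subset K_N$. Thus, in any case,

$$\Delta\le10\lambda^{-1}(1-1/e)^{N/n}.$$

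The minimax theorem gives convex weights $\mu_i$ with $\sum\mu_i\tilde g(y_i)\cdot(y_i-x)\le\Delta$ on $B$. Setting $x=x^*$ and using (7), we get $F_\lambda(\bar y)\le\Delta+6\delta$ for $\bar y=\sum\mu_iy_i$. If $C_n$ is large, this is at most $\gamma_0$ after $O_n(\log(2+1/(R\varepsilon)))$ calls.

By (7), the triple $(\tilde\pi_\lambda(\bar y),3\delta\lambda,\gamma_0)$ has rank $0$. Apply at most $n$ rounds to it. During these rounds $d$ decreases and $\gamma$ increases, so that

$$d\le\frac{3\delta}{\varepsilon},\qquad\frac\delta\gamma\le H^n\frac{\delta}{\varepsilon},\qquad\frac{d^2}\gamma\le9H^n\Big(\frac\delta\varepsilon\Big)^2\lambda .$$

For large $C_n$, all assumptions of the lemmas hold. By Lemma 2, either some round stops with error at most $H^n\gamma_0=\varepsilon$, or we reach a triple of rank $n$, whose point belongs to $S_\varepsilon$.

For large $C_n$ we also have $d\le\sqrt{\delta/\varepsilon}$ and $\gamma\ge\delta$, whence $I\le\lceil\log T\rceil$. Each round therefore takes $O(n\log(2+\log T))+J$ calls. ■

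## LOWER COMPLEXITY BOUNDS

The singletons $X=\{c\}$ and $X=\{-c\}$ show that $N_n\ge1$ for $\varepsilon\le1/2$. Adding zero coordinates shows that lower bounds pass to higher dimensions.

Our examples are built from truncated epigraphs. Let $K=[-w,w]^m$, let $\varphi$ be a convex function on $\Re^m$ with $|\varphi|\le h\le1/2$ on $K$, and put

$$X(\varphi)=\{(x,v)\mid x\in K,\ \varphi(x)\le v\le h\}.$$

Let $(x,v)$ be the projection of $y=(y',y'')$ onto this set. Then $v$ is the point of $[\varphi(x),h]$ nearest to $y''$, and $x$ minimizes over $K$ the strictly convex function

$$\|x-y'\|^2+(\varphi(x)-y'')_+^2 .\tag{13}$$

The optimality condition for (13) has the form

$$x=P_K(y'-\mu g),\qquad g\in\partial\varphi(x),\quad0\le\mu\le2\rho(y).\tag{14}$$

**A family of polygons.** Take $K=[-w,w]$ and $h=w\le1/2$. Let $t_0=0$, $0<d_0<w/2$, and $0<s_0\le1$. For $i\ge1$, choose signs $\theta_i=\pm1$ and positive numbers $d_i\le d_{i-1}/16$ and $s_i\le s_{i-1}/16$. Define

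$$t_i=t_{i-1}+\theta_id_{i-1}/2,\qquad\varphi_i(t)=\max_{0\le l\le i}s_l(|t-t_l|-d_l)_+,$$

$$X_i=X(\varphi_i),\qquad U_i=[t_i-2d_i,\ t_i+2d_i].$$

The two intervals $U_i$ corresponding to the two signs $\theta_i$ are disjoint and lie in the interior of $[t_{i-1}-d_{i-1},t_{i-1}+d_{i-1}]$. The minimum of $v$ on each $X_i$ is zero.

**LEMMA 3.** Let $m\ge i\ge0$.

(a) For every $y$, $\|P_{X_m}(y)-P_{X_i}(y)\|\le5d_i$.

(b) If $i\ge1$, $\theta_i(y'-t_{i-1})\le0$, and $\rho(y)s_i\le d_{i-1}/8$, then $P_{X_m}(y)=P_{X_i}(y)$.

(c) If a point lies within distance $d_m/2$ of some $(t,v)\in X_m$ with $v\le s_md_m/2$, then its first coordinate belongs to $U_m$.

**Proof.** For $l>i$ we have $|t_l-t_i|\le d_i$, so the $l$th term of the maximum is at most $s_i(|t-t_i|+d_i)/16$. Outside $U_i$, this is less than the $i$th term. The terms with $l<i$ vanish near $U_i$. Thus, $\varphi_m=\varphi_i$ outside $U_i$, and both functions take values in $[0,s_id_i]$ on $U_i$.

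If the first coordinate of one of the two projections lies outside $U_i$, it is a local, and hence global, minimizer of (13) for both functions. The projections then coincide. Otherwise, their first coordinates differ by at most $4d_i$, and their second coordinates by at most $s_id_i\le d_i$. This proves (a).

For (b), suppose that the first coordinate $t$ of $P_{X_i}(y)$ belongs to $U_i$. It is an interior point of $K$, and (14) gives $|t-y'|\le2\rho(y)s_i\le d_{i-1}/4$. Hence $|y'-t_i|\le3d_{i-1}/8$, whereas the sign condition implies $|y'-t_i|\ge d_{i-1}/2$. So $t\notin U_i$, and the projections coincide.

In (c), the inequality $\varphi_m(t)\le v$ implies $|t-t_m|\le3d_m/2$. ■

Part (a) limits the information obtained from very remote points, and part (b) limits the information obtained from near ones. We now combine $k+1$ polygons for which the remaining ranges of remoteness are disjoint.

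**THEOREM 4.** Let $k\ge1$, $n=2k+2$, and $R=\infty$. Let the oracle round each coordinate of $P_X(y)$ to the nearest multiple of $\delta\rho(y)/n$, with ties rounded upward. For every method making at most $k$ calls, deterministic or randomized, there are a unit vector $c$ and a polytope $X\subset B$ for which, with probability at least $1/2$,

$$\operatorname{err}>(k+1)^{-Ck}\,\delta^{1-2^{-k}} .$$

Here $C$ is an absolute constant.

**Proof.** The rounding oracle satisfies (1). Choose an integer $m\ge3$ with $m=O(k\log(k+1))$ and $(k+1)(m+1)^k2^{-m}\le1/2$. Put

$$\kappa=\Big(\frac\delta{10n}\Big)^{2^{-k}},\qquad D_j=\frac{\kappa^{2^j-1}}{4n},\qquad r_j=\frac{10nD_j}\delta\quad(0\le j\le k+1),\qquad E=D_k .$$

The sequence $r_j$ decreases, and direct substitution gives $r_{j+1}=D_j^2/E$.

For $j=0,\ldots,k$, take the polygon $X_m$ with the parameters

$$w=1/n,\qquad d_i=16^{-i}D_j,\qquad s_i=16^{-i}E/D_j$$

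and a sign sequence $\theta^j\in\{\pm1\}^m$. Let $X\subset B$ be the product of these polygons, and let $c\cdot x$ be the sum of their second coordinates divided by $\sqrt{k+1}$. Choose all signs independently and uniformly.

Fix $j$, the signs in all other factors, and the random choices of the method. We claim that a query $y$ with $\rho(y)\notin(r_{j+1},r_j]$ has at most $m+1$ possible answers as $\theta^j$ varies. Only the two coordinates in factor $j$ can vary.

1. Let $\rho(y)>r_j$. By Lemma 3(a) with $i=0$, each of these coordinates of the exact projection varies in an interval of length $10D_j$. This is less than the rounding mesh, so there are at most four answers.

2. Let $\rho(y)\le r_{j+1}$. Then $\rho(y)s_i\le d_i=d_{i-1}/16$ for all $i\ge1$. Let $y'$ be the first coordinate of the query in factor $j$. Consider the sign sequence obtained by successively choosing $\theta_i=1$ if $y'\ge t_{i-1}$ and $\theta_i=-1$ otherwise. If $\theta^j$ first differs from it at position $i$, Lemma 3(b) shows that the projection is determined by $i$. Including the case of no difference, there are at most $m+1$ answers.

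This proves the claim. Hence the runs that never query in the range $(r_{j+1},r_j]$ have at most $(m+1)^k$ different outputs.

Call an output *good* if its error is at most $\varepsilon_0=256^{-m}E/(4n)=s_md_m/(4n)$. By (4) and Lemma 3(c), the first coordinate of a good output in factor $j$ lies in $U_m$. These intervals are disjoint for different $\theta^j$, so a given output is good for at most one $\theta^j$. Therefore, the probability that the method avoids $(r_{j+1},r_j]$ and produces a good output is at most $(m+1)^k2^{-m}$.

There are $k+1$ disjoint ranges and at most $k$ calls, so every run avoids some range. The probability of a good output is thus at most $1/2$. By averaging, the same is true for some fixed choice of the signs. Finally, $\varepsilon_0\ge256^{-m}\delta^{1-2^{-k}}/(160n^3)$. ■

**THEOREM 5.** Let $R<\infty$ and $n=k+2$. Even with exact projections, every deterministic method making at most $k$ calls has error at least $1/(192R(k+1)^2)$ for some unit vector $c$ and some polytope $X\subset B$.

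**Proof.** Put $m=k+1$, $w=1/(2\sqrt m)$, $h=1/2$, $b=w/(2m)$, and $\sigma=b/(4R)$. The objective is $v$. We construct distinct indices $j_l$ and signs $\xi_l$, and write

$$\psi_i(x)=\sigma\max_{1\le l\le i}(\xi_lx_{j_l}-lb).$$

At the $i$th query $y$, let $a=P_K(y')$. Choose an unused index $j_i$ with the largest $|a_{j_i}|$ and a sign with $\xi_ia_{j_i}=|a_{j_i}|$. Answer with the projection $(x,v)$ of $y$ onto $X(\psi_i)$. By (14), $\|x-a\|\le2R\sigma=b/2$. For every later term $l>i$,

$$\xi_lx_{j_l}-lb\le|a_{j_i}|+b/2-(i+1)b\le\xi_ix_{j_i}-ib .$$

Thus, the answer belongs to $X=X(\psi_m)\subset X(\psi_i)$ and is the exact projection onto $X$.

Given the output $z$, let $j_m$ be the remaining index and choose $\xi_m$ with $\xi_mz_{j_m}\ge0$. At $P_X(z)$ we have $v\ge-\sigma(\operatorname{err}(z)+w/2)$, whereas $\min_Xv\le-\sigma w$. By (4), $2\operatorname{err}(z)\ge\sigma(w/2-\operatorname{err}(z))$. Since $\sigma\le1$, we get $\operatorname{err}(z)\ge\sigma w/6=1/(192Rm^2)$. ■

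We can now prove (2). Let $k=\sup_nN_n\ge1$, which is $O(Q)$ by Theorem 2. Theorem 5 gives $(R\varepsilon)^{-1/2}=O(k)$. Taking logarithms in Theorem 4 and using $\log(\varepsilon/\delta)\ge1$, we obtain

$$T\le2^k\big(1+Ck\log(k+1)\big).$$

Hence $\log T\le k+O(\log(k+1))$, and $Q=O(k)$. For $R=\infty$, this inequality and Theorem 2 also give $k=(1+o(1))\log T$ as $T\to\infty$.

**THEOREM 6.** If $n\ge2$ and $400\delta\le\varepsilon\le1/2$, then $N_n=\Omega(\log(1+Q))$ with an absolute constant.

**Proof.** It suffices to consider $n=2$. Take a method that guarantees error at most $\varepsilon$ with $k=N_2$ calls. We may assume that it always makes exactly $k$ calls. We use the polygons with $w=1/2$ and the objective $v$.

At the $i$th query, choose $\theta_i$ with $\theta_i(y'-t_{i-1})\le0$ and answer $P_{X_i}(y)$. After the output is known, choose $\theta_{k+1}$ so that the first coordinate of the output lies outside $U_{k+1}$, and put $X=X_{k+1}$. If all answers satisfy (1) for this $X$, then (4) and Lemma 3(c) give

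$$\varepsilon>s_{k+1}d_{k+1}/4.\tag{15}$$

We make two different choices of $d_i$ and $s_i$.

First, if $R<\infty$, take $d_i=16^{-i}/8$ and $s_i=d_i/R$. All answers are exact by Lemma 3(b), and (15) yields $(R\varepsilon)^{-1/2}<16^{k+2}$.

Second, put $M=\varepsilon/\delta\ge400$ and suppose that $(16T)^{2^{-k}}\ge256$. We choose

$$d_i=M^{-a_i},\qquad s_i=\delta M^{b_i}$$

adaptively, starting from $a_0=1$ and $b_0=T$, so that $s_0=1$. Let $(a,b)$ be the current pair, with $a\ge1$ and $W=b/a\ge16$. Put $u=a\sqrt W$, so that $4a\le u\le b/4$. On receiving a query $y$, define the next pair $(a',b')$ as follows.

1. If $\delta\rho(y)\ge M^{-u}$, take $(a',b')=(u+1,b-1)$. Then $5M^{-a'}\le\delta\rho(y)$, and the answer satisfies (1) by Lemma 3(a).

2. Otherwise, take $(a',b')=(a+1,u-a-1)$. Then $\rho(y)\delta M^{b'}<M^{-a-1}\le M^{-a}/8$, and the answer is exact by Lemma 3(b).

In both cases, $a'\ge a+1$ and $b'\le b-1$, so the parameters are admissible. In both cases also $W'=b'/a'\ge\sqrt W/4$, that is, $16W'\ge\sqrt{16W}$. By induction, $16b_i/a_i\ge(16T)^{2^{-i}}\ge256$ for all $i\le k$.

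At the last level, take the pair $(a_k+1,b_k-1)$. Then

$$s_{k+1}d_{k+1}/4=\delta M^{b_k-a_k-2}/4\ge\delta M^{13}/4>\varepsilon,$$

which contradicts (15). Hence $\log(16T)<2^{k+3}$.

Together, the two estimates give $Q\le1+16^{k+2}+2^{k+3}$. Since $k\ge1$, the assertion follows. ■

Theorems 3 and 6 prove (3).

## CONCLUSIONS

Under the oracle model (1), the deterministic complexity of linear optimization by projections has been found up to constant factors, provided that the required accuracy exceeds the oracle accuracy by a sufficient constant factor. It is of order $Q$ uniformly in the dimension and of order $\log(1+Q)$ in each fixed dimension $n\ge2$. With unlimited remoteness, one projection loses half of the digits in the worst case, while $k$ projections of decreasing remoteness lose only the fraction $2^{-k}$. For fixed $k$, this fraction is optimal in dimensions $n\ge2k+2$.

After translation and scaling, the upper bounds apply to transportation problems with two-sided bounds and do not require a unique solution. The lower bounds concern black-box access to general polytopes. They do not exclude better methods for explicitly given transportation polytopes or for projection routines with stronger guarantees than (1). The constants in Theorem 3 grow rapidly with $n$, and the sharp dependence on the dimension is not determined here.
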